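# Minimax Rates for Smooth Generative Models in Every Wasserstein-$p$ Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent-variable generative model describes the data as $g(U)$, where $U$ is a standard Gaussian vector in $\mathbb R^d$ and $g$ is a smooth map into $\mathbb R^D$. Such a map may fold, cross itself or collapse, so the law of $g(U)$ need not have a density or live on a manifold. Sharp rates for unrestricted smooth generators are available in the Wasserstein-1 distance, but their proofs rely on its linear dual form. We determine the rate in every Wasserstein-$p$ distance. For $\beta$-Hölder generators with $\beta\ge1$, $D\ge d\ge3$ and $1\le p<\infty$, the minimax risk from $n$ samples is, up to logarithmic factors,
$$n^{-\frac{\beta}{2\beta+d-2}}+n^{-\frac1p}.$$
The constants do not depend on $D$, and one autoencoder attains the rate for all $p$. This follows from an oracle inequality for general classes of Lipschitz generators, with Gaussian or uniform latent variables. Its remainder is an explicit function of the entropy of the class, and we show that this function is optimal. The main tool is a chaining argument for Kantorovich potentials in which each truncation approximately preserves dual feasibility.

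## 1 Introduction

Many generative models produce samples by passing a low-dimensional random vector through a learned map (Goodfellow et al., 2014; Kingma and Welling, 2014; Tolstikhin et al., 2018). The corresponding statistical model assumes that the data have the law of $g(U)$, where $U\in\mathbb R^d$ is unobserved and $g$ is an unknown $\beta$-Hölder map (Schreuder et al., 2021; Chae et al., 2023). Two such laws are typically mutually singular, so the error is measured in a Wasserstein distance $\mathbb W_p$. Larger values of $p$ put more weight on rare samples that land far from where they should.

The case $p=1$ is well understood. Chae et al. (2023) obtained the rate $n^{-\beta/(2\beta+2d)}$ by a likelihood method. Chae (2022) improved it to $n^{-\beta/(2\beta+d)}$ and proved the lower bound $n^{-\beta/(2\beta+d-2)}$. Stéphanovitch et al. (2024, Theorem 4.1) attained this bound, up to logarithms, for arbitrary smooth generators on the torus. The last two works use optimal test functions for pairs of candidate laws, in the manner of Yatracos (1985). This relies on $\mathbb W_1$ being an integral probability metric, which $\mathbb W_p$ is not for $p>1$.

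For $p>1$, the published results either ignore smoothness or exclude degenerate generators. The empirical measure adapts to the intrinsic dimension (Dudley, 1969; Weed and Bach, 2019; Ledoux and Zhu, 2021), but in general it cannot beat $n^{-1/d}$. Faster rates hold for densities bounded below on a cube (Niles-Weed and Berthet, 2022) or on a manifold of positive reach (Divol, 2022). The $\mathbb W_2$ guarantee of Kumar et al. (2026) for flow matching also assumes positive reach. Such conditions can matter: Niles-Weed and Berthet showed that allowing a smooth density to vanish makes estimation in $\mathbb W_p$ strictly harder. A smooth generator guarantees neither reach nor a density lower bound. It is therefore unclear from these results how its smoothness and the order $p$ determine the rate. We answer this question for Gaussian latent variables.

**Summary of Contributions**

- **The minimax rate for every $p$.** The rate $n^{-\beta/(2\beta+d-2)}$ holds up to $p=2+(d-2)/\beta$, and the rate is $n^{-1/p}$ beyond that point (Theorem 4). We assume nothing about injectivity, rank, reach or densities.
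- **An optimal entropy bound.** We prove an oracle inequality for general classes of Lipschitz generators and arbitrary data laws. Its remainder is optimal for every entropy profile, for both Gaussian and uniform latent variables (Theorem 5).
- **No dependence on the ambient dimension.** The bounds for Hölder classes are uniform in $D$, although the entropy of these classes grows with $D$.

## 2 Background and Problem Setting

### 2.1 Notations and Definitions

Throughout, $D\ge d\ge3$, $1\le p<\infty$, $p'=p/(p-1)$, and $n$ exceeds a sufficiently large constant. We write $|\cdot|$ for the Euclidean norm, $\lambda F=\int F\,d\lambda$, and $g_\sharp\lambda$ for a pushforward. The distance $\mathbb W_p(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^p)^{1/p}$ over couplings of $\mu$ and $\nu$. The covering number $\mathcal N(a;S,\rho)$ is the least number of sets of $\rho$-diameter at most $a$ that cover $S$.

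We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. We write $A\precsim B$, or $A=\widetilde O(B)$, for $A\le CB\log^Cn$. Constants may depend on $d$, $p$, $\beta$ and the constants in Definition 2, but never on $n$ or $D$.

### 2.2 Generative Models and Autoencoders

The latent law $\lambda_0$ is either the standard Gaussian on $\mathbb R^d$ or the uniform law on $[0,1]^d$.

**Definition 1 (Generators).** A *generator* is a 1-Lipschitz map $g:\operatorname{supp}\lambda_0\to\mathbb R^D$ with $|g(0)|\le1$. We put $P_g=g_\sharp\lambda_0$. For $\beta\ge1$ and $\ell=\lceil\beta\rceil-1$, the class $\mathcal H^\beta$ consists of the generators with
$$|\partial^\nu g|\le1\quad(1\le|\nu|\le\ell),\qquad|\partial^\nu g(u)-\partial^\nu g(v)|\le|u-v|^{\beta-\ell}\quad(|\nu|=\ell).$$

Other norm bounds reduce to this one by scaling. The minimax risk of a class $\mathcal G$ is
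$$\mathfrak R_{n,p}(\mathcal G)=\inf_{\widehat P}\sup_{g\in\mathcal G}\mathbb E\,\mathbb W_p(\widehat P,P_g),$$
where $\widehat P$ is computed from independent observations $X_1,\dots,X_n\sim P_g$.

It is convenient to work on a cube $\mathcal Z$. In the uniform case, let $\mathcal Z=[0,1]^d$, $\lambda=\lambda_0$ and $R=1$. In the Gaussian case, let $\mathcal Z=[-R,R]^d$ with $R=C\sqrt{\log n}$, and let $\lambda$ be $\lambda_0$ conditioned on $\mathcal Z$. Resampling the points that fall outside $\mathcal Z$ shows that, for large $C$, every generator satisfies
$$\mathbb W_p(P_g,g_\sharp\lambda)\le\mathbb W_p(\lambda_0,\lambda)\le1/n.\tag{1}$$
From now on, $\|\cdot\|_q$ is the norm of $L^q(\lambda)$, and suprema are over $\mathcal Z$ or $\mathcal Z^2$.

Our estimator is a Wasserstein autoencoder (Tolstikhin et al., 2018) with one free code per observation. Given a set $\mathcal C\subseteq\mathcal Z^n$ of *admissible codes*, it solves
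$$\min_{g\in\mathcal G,\ (u_1,\dots,u_n)\in\mathcal C}\ \Big(\frac1n\sum_{i=1}^n|X_i-g(u_i)|^p\Big)^{1/p}\tag{2}$$
to accuracy $1/n$ and returns $P_{\hat g}$. Taking the first such solution in a countable dense subset makes it measurable. The set $\mathcal C$ will not depend on the data.

### 2.3 Entropy Profiles

Transport between two generated laws depends only on the function $|g(u)-g'(v)|$, and we need this function only up to a constant factor. Call $r:\mathcal Z^2\to[0,\infty)$ a *cost* if it is 1-Lipschitz in each argument.

**Definition 2 (Profile).** A *profile* is a nonincreasing function $K:(0,\infty)\to[1,\infty)$ such that $K(1)=1$ and $a^dK(a)$ is nondecreasing. A class $\mathcal G$ of generators *has profile* $K$ if there is a set $\mathcal R$ of costs with the following two properties:

- $\log\mathcal N(a;\mathcal R,\|\cdot\|_\infty)\precsim K(a)$ for all $a\ge1/n$.
- For all $g,g'\in\mathcal G$, some $r\in\mathcal R$ satisfies
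$$r(u,v)-C/n\le|g(u)-g'(v)|\le3r(u,v)+C/n\qquad\text{on }\mathcal Z^2.\tag{3}$$

**Lemma 3.** *Let $\mathcal G$ be a class of generators, $K$ a profile and $S\ge1$.*

*(a) If $\log\mathcal N(a;\mathcal G,\|\cdot\|_\infty)\precsim K(a)$ for $a\ge1/(2n)$, then $\mathcal G$ has profile $K$.*

*(b) For every $D$, the class $\mathcal H^\beta$ has the profile $K(a)=a^{-d/\beta}$, $a\le1$.*

*(c) If $\log\mathcal N(1/n;\mathcal G,\|\cdot\|_\infty)\precsim S$, then $\mathcal G$ has the profile $K(a)=\min(S,a^{-d})$, $a\le1$.*

## 3 Theoretical Analyses

### 3.1 Main Result and Inference

**Theorem 4 (Main Theorem).** *Let the latent law be Gaussian. For every $\beta\ge1$ and $1\le p<\infty$,*
$$n^{-\frac\beta{2\beta+d-2}}+n^{-\frac1p}(\log n)^{-\frac\beta2}\ \lesssim\ \mathfrak R_{n,p}(\mathcal H^\beta)\ \precsim\ n^{-\frac\beta{2\beta+d-2}}+n^{-\frac1p}.$$
*A single estimator of the form (2), run with the exponent $p_\star=2+(d-2)/\beta$, attains the upper bound for all $p$.*

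The upper bound is a case of a general result. Put
$$(a_\ast,\kappa)=\begin{cases}\big(1,\ \max\{2,p\}\big)&\text{for the Gaussian law},\\[2pt]\big(n^{-1/d},\ \max\{2,\tfrac{d-2}dp\}\big)&\text{for the uniform law},\end{cases}$$
and, for a profile $K$, define
$$x(a)=\frac{K(a)^{1-2/d}}{na^2},\qquad\varepsilon_n(K)=\max_{1/n\le a\le a_\ast}a\,\min\{1,x(a)\}^{1/\kappa}.\tag{4}$$
Note that $1/n\le\varepsilon_n(K)\le a_\ast$.

**Theorem 5 (Optimal Entropy Bound).** *Let the latent law be Gaussian or uniform, and let $K$ be a profile.*

*(a) Let $p\ge2$ and let $\mathcal G$ have profile $K$. There is a set $\mathcal C$ such that, for i.i.d. data from any law $P$ with finite $p$-th moment, the estimator (2) satisfies*
$$\mathbb E\,\mathbb W_p(P_{\hat g},P)\le25\inf_{g\in\mathcal G}\mathbb W_p(P_g,P)+\widetilde O(\varepsilon_n(K)).$$

*(b) For every $p\ge1$, some class $\mathcal G$ with profile $K$ has $\mathfrak R_{n,p}(\mathcal G)\gtrsim\varepsilon_n(K)/\sqrt{\log n}$.*

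For $p<2$, the inequality $\mathbb W_p\le\mathbb W_2$ and part (a) still give $\mathfrak R_{n,p}(\mathcal G)\precsim\varepsilon_n(K)$.

**Inference for Uniform Latent Variables.** The uniform law has no low-density tail, and the term $n^{-1/p}$ improves.

**Corollary 6.** *For the uniform latent law, $\beta\ge1$ and $1\le p<\infty$,*
$$n^{-\frac\beta{2\beta+d-2}}\ \lesssim\ \mathfrak R_{n,p}(\mathcal H^\beta)\ \precsim\ n^{-\frac\beta{2\beta+d-2}}+n^{-\frac1d-\frac{\beta-1}{\beta p}}.$$
*The two sides match, up to logarithms, whenever $p\le\frac{2d}{d-2}+\frac d\beta$.*

**Inference for Parametric Generators.** Lemma 3(c) covers the generators realized by a ReLU architecture with $S\le n$ parameters, logarithmic depth and polynomially bounded weights. For a Gaussian latent law and $p\ge2$, the remainder in Theorem 5(a) is then
$$\widetilde O\big(S^{-1/d}(S/n)^{1/p}+n^{-1/p}\big).$$

**Comparison with Existing Bounds.** Converting an optimal $\mathbb W_1$ bound through $\mathbb W_p^p\le\mathrm{diam}^{p-1}\mathbb W_1$ divides its exponent by $p$. Theorem 4 shows that nothing need be lost until $p=p_\star$. For example, $p_\star=65$ when $d=128$ and $\beta=2$. In this range, an arbitrary smooth generator is learned at the same rate as a $(\beta-1)$-smooth density bounded below on a regular manifold (Divol, 2022).

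The constants of Stéphanovitch et al. (2024) depend on the ambient dimension. With smoothness measured in the Euclidean norm, ours do not. Unlike the autoencoder analysis of Chakraborty and Bartlett (2024), ours does not require a smooth encoder to exist.

### 3.2 Proof Sketch

**Reduction to the Latent Space.** The central step shows that two generators which nearly agree on admissible codes generate nearby laws. The two generators may use different codes.

**Proposition 7.** *Let $p\ge2$ and let $\mathcal G$ have profile $K$. There is a Borel set $\mathcal C\subseteq\mathcal Z^n$ with $\lambda^{\otimes n}(\mathcal C)\ge1-1/n$ such that, for all $g,g'\in\mathcal G$ and $(u_i),(v_i)\in\mathcal C$,*
$$\mathbb W_p(g_\sharp\lambda,g'_\sharp\lambda)\le12\Big(\frac1n\sum_{i=1}^n|g(u_i)-g'(v_i)|^p\Big)^{1/p}+\widetilde O(\varepsilon_n(K)).$$

**Regularity of the Potentials.** For a cost $r$, let $w(r)$ be the minimum of $(\int r^pd\pi)^{1/p}$ over couplings $\pi$ of $\lambda$ with itself. The dual potentials of this problem are Sobolev functions on the latent cube, however singular the generated laws are.

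**Lemma 8.** *Let $p\ge2$. For each cost $r$, there are an optimal coupling $\pi_r$ and functions $\Phi_r,\Psi_r$ such that $\Phi_r(u)-\Psi_r(v)\le r(u,v)^p$ everywhere, with equality $\pi_r$-almost everywhere. Both functions are $p\|r\|_\infty^{p-1}$-Lipschitz, and*
$$\lambda\Phi_r=w(r)^p,\qquad\lambda\Psi_r=0,\qquad\|\nabla\Phi_r\|_{p'},\ \|\nabla\Psi_r\|_{p'}\le p\,w(r)^{p-1}.$$

**Chaining by Clamping.** For $p>2$, the gradients are controlled only in $L^{p'}$ with $p'<2$, so empirical means of the potentials concentrate poorly. The steep parts of a potential correspond to long moves of little mass. We want to charge a move of length $a$ only the entropy $K(a)$, and not the entropy at the final resolution.

Chaining with level-dependent truncation is classical (Ossiander, 1987), but here the truncation must also respect the dual constraint. We clamp each fine potential into a band around the optimal potential of a coarser cost. Feasibility of the coarse potential limits the violation of the constraint, and its optimality limits the loss of dual value. Write $\operatorname{med}$ for the median of three numbers.

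**Lemma 9.** *Let $\Phi_j,\Psi_j$, $0\le j\le J$, be functions on $\mathcal Z$. Let $s_0,\dots,s_{J-1}>0$ and $t_j=s_j+\dots+s_{J-1}$. Define*
$$G_J=\Phi_J,\qquad G_j=\operatorname{med}(\Phi_j-t_j,\ G_{j+1},\ \Phi_j+t_j),$$
*and define $H_j$ from $(\Psi_j)$ in the same way. Then, for $0\le j<J$:*

*(a) $|G_{j+1}-G_j|\le(|\Phi_{j+1}-\Phi_j|-s_j)_+$.*

*(b) $G_j(u)-H_j(v)$ lies between $G_{j+1}(u)-H_{j+1}(v)$ and $\Phi_j(u)-\Psi_j(v)$.*

*(c) $G_0=\Phi_0+\sum_{j<J}\zeta_j$, where $|\zeta_j|\le\min(t_j,|\Phi_{j+1}-\Phi_j|)$ and $\zeta_j$ is determined by $\Phi_0,\dots,\Phi_{j+1}$ and the thresholds.*

*Parts (a) and (c) also hold for $(H_j)$ and $(\Psi_j)$.*

**Lower Bounds.** We use bump perturbations, as in Chae (2022) and Niles-Weed and Berthet (2022), but place them in a region whose mass we can choose. Let $Q\subseteq\operatorname{supp}\lambda_0$ be a cube of side $b\le1$ and mass $\tau$, on which the log-density of $\lambda_0$ is $(1+\sqrt d)/b$-Lipschitz. Split $Q$ into $M$ open cubes $Q_k$ with centers $z_k$ and side $h=bM^{-1/d}$. Fix a smooth nonzero $\chi:\mathbb R^d\to[0,1]$ supported in $[-\frac18,\frac18]^d$. With $\mathbf e_1$ the first basis vector, set
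$$g_\theta(u)=\frac12\Big(u+\delta\sum_{k=1}^M\theta_k\,\chi\Big(\frac{u-z_k}h\Big)\mathbf e_1\Big)\in\mathbb R^d\subseteq\mathbb R^D,\qquad\theta\in\{0,1\}^M.$$

**Lemma 10.** *There is a constant $c_0>0$ such that, if $0<\delta\le c_0h$ and $n\tau\delta^2\le c_0Mh^2$, then the $g_\theta$ are generators and $\mathfrak R_{n,p}(\{g_\theta\})\gtrsim\delta\tau^{1/p}$.*

The first term in Theorem 4 comes from many bumps in the bulk of the Gaussian. The second comes from one bump in a region of mass about $1/n$.

## 4 Conclusion and Discussions

We determined the minimax exponent for smooth images of a Gaussian in every $\mathbb W_p$ with $p<\infty$. The lower bounds use only small perturbations of a linear map. Folds, self-intersections and a large ambient dimension therefore cost at most logarithmic factors.

Several questions remain. We have not optimized the logarithms, and we make no claim that (2) can be solved efficiently. We do not treat $\beta<1$ or $D<d$. For the uniform latent law and $p>\frac{2d}{d-2}+\frac d\beta$, Theorem 5(b) shows that Corollary 6 is the best bound that follows from the entropy profile. We do not determine the exact exponent of the Hölder class itself in that range when $\beta>1$.

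# Appendices

## A Omitted Proofs from Section 2

**Proof of Lemma 3.** (a) Take the costs $r(u,v)=|g(u)-g'(v)|$.

(b) Let $Z\subset\mathcal Z$ be a $1/n$-net of size $n^{O(1)}$, and let $T_yg$ be the Taylor polynomial of degree $\ell$ at $y$. Fix $g,g'\in\mathcal H^\beta$. For $y,z\in Z$, $|\nu|\le\ell$ and $f\in\{g,g'\}$, consider the vectors
$$g(y)-g'(z),\qquad\partial^\nu f(y),\qquad f(z)-T_yf(z).$$
There are $n^{O(1)}$ of them. By Lemma 14, there is a linear map $A:\mathbb R^D\to\mathbb R^k$ with $|\xi|/3\le|A\xi|\le|\xi|$ for each such vector $\xi$. The map depends on $(g,g')$, but $k\lesssim\log n$ does not. Define
$$r(u,v)=\min_{y,z\in Z}\big\{|Ag(y)-Ag'(z)|+|u-y|+|v-z|\big\}.$$
This is a cost. Since $g,g'$ are 1-Lipschitz, every term in the minimum is at least $|g(u)-g'(v)|/3$. Choosing the nearest net points gives $r(u,v)\le|g(u)-g'(v)|+4/n$. Thus (3) holds.

Let $\mathcal R$ be the set of these costs, and let $n^{-2}\le a\le1$. Choose an $a^{1/\beta}$-net $Y\subseteq Z$ of $Z$ with $|Y|\lesssim R^da^{-d/\beta}$. If $y\in Y$ is nearest to $z\in Z$, then
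$$|Af(z)-AT_yf(z)|\le|f(z)-T_yf(z)|\lesssim a.$$
The vectors $A\partial^\nu f(y)$, $y\in Y$, lie in a ball of radius $O(R)$ in $\mathbb R^k$. Rounding each to accuracy $a$ gives $\exp(O(|Y|\log^2n))$ possible outcomes. An outcome determines $Ag$ and $Ag'$ on $Z$, and hence $r$, up to $O(a)$. Rescaling $a$ by a constant proves the claim.

(c) Every generator belongs to $\mathcal H^1$. Take a $1/n$-net of $\mathcal G$, and keep only the costs that part (b), with $\beta=1$, assigns to pairs from this net. They satisfy (3) for all pairs in $\mathcal G$, and they obey both entropy bounds. ∎

## B Omitted Proofs from Section 3.2

### B.1 Proof of Lemma 8

Apply Lemma 15 to $r^p$, and add a common constant to the potentials so that $\lambda\Psi_r=0$. Integrating against $\pi_r$ gives $\lambda\Phi_r=w(r)^p$. The two formulas in Lemma 15 give the Lipschitz bound.

By Rademacher's theorem, for $\pi_r$-almost every $(u,v)$, equality holds in the dual constraint and $u$ is an interior point where $\Phi_r$ is differentiable. For such a pair,
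$$\Phi_r(u')-\Phi_r(u)\le(r(u,v)+|u'-u|)^p-r(u,v)^p,$$
so $|\nabla\Phi_r(u)|\le p\,r(u,v)^{p-1}$. Raise this to the power $p'$ and integrate against $\pi_r$. The same argument applies to $-\Psi_r$. ∎

### B.2 Proof of Lemma 9

(a) Put $t_J=0$. We have $|G_{j+1}-G_j|=(|G_{j+1}-\Phi_j|-t_j)_+$ and $|G_{j+1}-\Phi_{j+1}|\le t_{j+1}=t_j-s_j$. The triangle inequality gives the claim.

(b) The map $(y,\phi)\mapsto\operatorname{med}(\phi-t,y,\phi+t)$ is nondecreasing in both arguments and commutes with adding a common constant. Its values at $(y,\phi)$ and $(y',\phi')$ therefore differ by at most $\max(y-y',\phi-\phi')$ and at least $\min(y-y',\phi-\phi')$.

(c) Let $c_j(F)=\operatorname{med}(\Phi_j-t_j,F,\Phi_j+t_j)$, which is a pointwise contraction. Put $G^{(0)}=\Phi_0$ and $G^{(j)}=c_0\circ\dots\circ c_{j-1}(\Phi_j)$, so that $G^{(J)}=G_0$. Then $\zeta_j=G^{(j+1)}-G^{(j)}$ has the stated dependence, and
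$$|\zeta_j|\le|c_j(\Phi_{j+1})-\Phi_j|=\min(t_j,|\Phi_{j+1}-\Phi_j|).\qquad∎$$

### B.3 Proof of Lemma 10

For small $c_0$, the map $g_\theta$ is a generator, and $S_\theta=2g_\theta$ is a diffeomorphism that preserves each $Q_k$ and each cube $z_k+[-h/8,h/8]^d$. After projecting onto $\mathbb R^d$ and rescaling, it suffices to treat estimation of $\mu_\theta=(S_\theta)_\sharp\lambda_0$. Each $Q_k$ has mass $\asymp\tau/M$.

The Jacobian of $S_\theta$ is $1+O(\delta/h)$, and a displacement by $\delta$ within $Q$ changes the log-density by $O(\delta/h)$. Hence $d\mu_\theta/d\lambda_0=1+O(\delta/h)$. If $\theta,\theta'$ differ only in coordinate $k$, their laws agree outside $Q_k$, so their squared Hellinger distance is
$$O\big(\tau\delta^2/(Mh^2)\big)=O(c_0/n).$$
For small $c_0$, their $n$-fold products are within $1/2$ in total variation.

Choose $C_1$-Lipschitz functions $f_k$, with $C_1$ a constant, that equal $\langle y-z_k,\mathbf e_1\rangle$ on $z_k+[-h/8,h/8]^d$ and vanish outside $z_k+[-h/4,h/4]^d$. Then
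$$\mu_\theta f_k=\lambda_0f_k+\theta_k\gamma_k,\qquad\gamma_k\asymp\delta\tau/M.$$
Given an estimator $\hat\mu$, let $\hat\theta_k\in\{0,1\}$ be the value for which this mean is closest to $\hat\mu f_k$.

Let $(X,Y)$ be any coupling of $\mu_\theta$ and $\hat\mu$, and let $0<\sigma\le h/4$. Separating the cases $|X-Y|<\sigma$ and $|X-Y|\ge\sigma$ gives
$$|f_k(X)-f_k(Y)|\le C_1\sigma\mathbf 1_{Q_k}(X)+C_1\sigma^{1-p}|X-Y|^p\big(\mathbf 1_{Q_k}(X)+\mathbf 1_{Q_k}(Y)\big).$$
If $\hat\theta_k\ne\theta_k$, the left side has mean at least $\gamma_k/2$. Take $\sigma$ to be a small multiple of $\delta$, so that the first term on the right has mean at most $\gamma_k/4$. Summing over the $N$ incorrect coordinates yields $\mathbb E|X-Y|^p\gtrsim\delta^p\tau N/M$. Since $N\le M$,
$$\mathbb W_p(\hat\mu,\mu_\theta)\gtrsim\delta\tau^{1/p}N/M.$$
Lemma 17 finishes the proof. ∎

## C Proof of the Main Results

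### C.1 Proof of Proposition 7

Write $\varepsilon=\varepsilon_n(K)$ and $L=\log n$, and let $\lambda_n$ denote the empirical measure of a vector in $\mathcal Z^n$. Set $q=p'$ in the Gaussian case and $1/q=\max\{1/2,\,1/p'-1/d\}$ in the uniform case. In both cases,
$$p'\le q\le2,\qquad p\,(1/q-1/2)=\kappa/2-1.\tag{5}$$
Let $\mathcal S$ be the set of $n^p$-Lipschitz functions $F$ on $\mathcal Z$ with $|\lambda F|\le1$ and $\|\nabla F\|_{p'}\le1$.

Partition $\mathcal Z$ into congruent cubes called *blocks*: one block in the Gaussian case, and $\lfloor n^{1/d}\rfloor^d$ in the uniform case. Let $\bar F$ be the function that equals the $\lambda$-average of $F$ on each block.

**Step 1: Scales.** Let $a_1$ be the diameter of a block, so $a_\ast<a_1\precsim a_\ast$. For $j\ge0$, put $a_j=2^{1-j}a_1$ and $K_j=K(a_j)$. Then $K_j\le K_{j+1}\le2^dK_j$. Let $J$ be the last index with $a_J>\varepsilon$, so $1\le J\lesssim L$ and $a_J\le2\varepsilon$. We claim that, for $0\le j\le J$,
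$$\frac{K_j^{1/2-1/d}}{\sqrt n}\precsim a_j\Big(\frac\varepsilon{a_j}\Big)^{\kappa/2},\qquad\frac{K_j}n\precsim\Big(\frac\varepsilon{a_j}\Big)^p.\tag{6}$$

It suffices to prove this at $a=\min(a_j,a_\ast)$, with $K(a)$ in place of $K_j$. We have $x(a)\le1$. For $a=a_\ast$ this follows from $K(a)\le a^{-d}$, and otherwise it follows from $a>\varepsilon$ and (4). Thus (4) gives $x(a)\le(\varepsilon/a)^\kappa$, which is the first bound.

For the second bound, in the Gaussian case,
$$K(a)/n=x(a)\,a^2K(a)^{2/d}\le x(a)\le(\varepsilon/a)^p.$$
In the uniform case, since $\varepsilon\le a\le n^{-1/d}$,
$$(K(a)/n)^{1-2/d}=x(a)\,a^2n^{2/d}\le x(a)\le(\varepsilon/a)^{p(1-2/d)}.$$

**Step 2: A tree of potentials.** Discard the costs in $\mathcal R$ that are not used in (3). The remaining ones satisfy $\|r\|_\infty\lesssim R$. Let $\Lambda$ be a large power of $L$, to be chosen. No implicit constant or logarithmic factor below depends on $\Lambda$ until the last line of the proof. For $W\in\{2^i\Lambda\varepsilon:i\ge0\}$, let
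$$\mathcal R_W=\{r\in\mathcal R:W\le w(r)<2W\}.$$
Only $O(L)$ of these sets are nonempty. Fix one. By Lemma 8 and $W\ge1/n$, its potentials lie in $CRW^{p-1}\mathcal S$.

By Definition 2 and Lemma 12, for each $1\le j\le J$ we can partition $\mathcal R_W$ into $\exp(\widetilde O(K_j))$ cells so that any $r,r'$ in one cell satisfy
$$\|r-r'\|_\infty\le a_j,\qquad\|\Phi_r-\Phi_{r'}\|_q,\ \|\Psi_r-\Psi_{r'}\|_q\le W^{p-1}K_j^{-1/d}.$$
Taking common refinements makes the partitions nested and preserves the bound on their sizes. Fix a representative in each cell.

For $r\in\mathcal R_W$, let $r_j$ represent its cell at level $j$, and let $\pi_j,\Phi_j,\Psi_j$ be the objects that Lemma 8 assigns to $r_j$. Set $\Phi_0=\bar\Phi_1$ and $\Psi_0=\bar\Psi_1$. Lemma 11 and nestedness give
$$\|\Phi_1-\Phi_0\|_{p'}\le C_2a_0W^{p-1},\qquad\|\Phi_{j+1}-\Phi_j\|_q\le W^{p-1}K_j^{-1/d}\quad(1\le j<J),\tag{7}$$
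and likewise for $\Psi$. Moreover,
$$\Phi_j(u)-\Psi_j(v)\le(r(u,v)+2a_j)^p\qquad(0\le j\le J).\tag{8}$$
For $j\ge1$, this follows from $r_j\le r+a_j$. For $j=0$, average the level-1 constraint over the blocks of $u$ and $v$, on whose product $r_1\le r(u,v)+3a_1$.

Define
$$m_j=\Big(\frac W{L^2a_j}\Big)^p,\qquad s_0=C_2a_0W^{p-1}m_0^{-1/p'},\qquad s_j=W^{p-1}K_j^{-1/d}m_j^{-1/q}\quad(j\ge1),$$
and apply Lemma 9. Since $p\ge q$, we have $s_{j+1}\le s_j/2$ for $j\ge1$. Hence $t_j\le2s_j$ for $j\ge1$, and $t_0\le s_0+2s_1$.

Let $E_j=\{|\Phi_{j+1}-\Phi_j|>s_j\}$. Both $\mathbf 1_{E_j}$ and $|\zeta_j|/t_j$ are at most $\min(1,|\Phi_{j+1}-\Phi_j|/s_j)$. As $p',q\le2$, (7) gives
$$\lambda(E_j)\le m_j,\qquad|\zeta_j|\le t_j,\qquad\lambda\zeta_j^2\le t_j^2m_j.\tag{9}$$
The same holds for the analogous objects $E_j',\zeta_j'$ built from $\Psi$.

**Step 3: The admissible codes.** Let $\lambda_n$ come from an i.i.d. sample of $\lambda$. For a given $W$, the objects $E_j$ and $\zeta_j$ depend on $r$ only through its cell at level $j+1$. They therefore take $\exp(\widetilde O(K_j))$ values. By (6), $K_j/(nm_j)\precsim\Lambda^{-p}$. For large $\Lambda$, Lemma 16, (9) and a union bound show that
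$$\lambda_n(E_j)\le3m_j,\qquad|(\lambda_n-\lambda)\zeta_j|\precsim t_j\sqrt{m_jK_j/n}$$
for all $W$, $r$ and $j$, with probability at least $1-n^{-2}$.

For $j\ge1$, (5) and (6) give
$$s_j\sqrt{\frac{m_jK_j}n}\precsim W^{p-1}\Big(\frac{a_j}W\Big)^{\kappa/2-1}a_j\Big(\frac\varepsilon{a_j}\Big)^{\kappa/2}=W^p\Big(\frac\varepsilon W\Big)^{\kappa/2}\le W^{p-1}\varepsilon.$$
Also $m_0K_0\le m_1K_1$, and
$$s_0\sqrt{\frac{m_0K_0}n}=s_0m_0\sqrt{\frac{K_0}{nm_0}}\precsim W^p\Big(\frac\varepsilon W\Big)^{p/2}\le W^{p-1}\varepsilon.$$
Thus every $\zeta_j$ has deviation $\precsim W^{p-1}\varepsilon$.

It remains to treat $\Phi_0$. In the Gaussian case it is constant. In the uniform case, apply Lemma 13 to the rescaled level-1 potentials. For each $W$, with probability at least $1-n^{-2}$, all of them satisfy
$$|(\lambda_n-\lambda)\Phi_0|\precsim W^{p-1}K_1^{-1/d}(K_1/n)^{1-1/q}\precsim W^{p-1}\varepsilon.$$
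If $q=2$, the last step is the first bound in (6). Otherwise $K_1^{-1/d}(K_1/n)^{1-1/q}=n^{-1/d}(K_1/n)^{1/p}$, and it follows from the second bound.

The same arguments apply to $\Psi$. Let $\mathcal C$ be the set of vectors for which all these finitely many inequalities hold. Then $\lambda^{\otimes n}(\mathcal C)\ge1-O(L/n^2)\ge1-1/n$. By Lemma 9(c), every vector in $\mathcal C$ satisfies, for all $W$ and $r\in\mathcal R_W$,
$$\lambda_n(E_j),\ \lambda_n(E_j')\le3m_j,\qquad|(\lambda_n-\lambda)G_0|,\ |(\lambda_n-\lambda)H_0|\precsim W^{p-1}\varepsilon.\tag{10}$$

**Step 4: The clamped potentials are nearly feasible and nearly optimal.** Put
$$\Delta_j(u,v)=G_j(u)-H_j(v),\qquad A_j=(E_j\times\mathcal Z)\cup(\mathcal Z\times E_j').$$
By Lemma 9(a), $\Delta_j=\Delta_{j+1}$ outside $A_j$. By Lemma 9(b), (8) and downward induction, $\Delta_j\le(r+2a_j)^p$. At a given point, apply this with the smallest $j$ for which the point lies in $A_j$, or with $j=J$ if there is none. We obtain
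$$\Delta_0\le2^{p-1}r^p+4^p\Big(a_J^p+\sum_{j<J}a_j^p\mathbf 1_{A_j}\Big).\tag{11}$$

Next let $V_j=\lambda G_j-\lambda H_j$. This equals $\int\Delta_j\,d\pi$ for *every* coupling $\pi$ of $\lambda$ with itself. For $1\le j<J$, we use the coupling $\pi_j$. It satisfies $\pi_j(A_j)\le2m_j$, and $\Phi_j(u)-\Psi_j(v)=r_j(u,v)^p$ holds $\pi_j$-almost everywhere. Lemma 9(b) gives $\Delta_{j+1}-\Delta_j\le(\Delta_{j+1}-r_j^p)_+$ at those points. Since $\Delta_{j+1}\le(r+a_j)^p\le(r_j+2a_j)^p$, Hölder's inequality yields
$$V_{j+1}-V_j\le\int_{A_j}\big((r_j+2a_j)^p-r_j^p\big)\,d\pi_j\lesssim a_jW^{p-1}m_j^{1/p}+a_j^pm_j\lesssim W^p/L^2.$$
For $j=0$, Lemma 9(a), (7) and Hölder's inequality give directly
$$V_1-V_0\lesssim a_0W^{p-1}m_0^{1/p}=W^p/L^2.$$
Finally, $V_J=w(r_J)^p\ge W^p$. Summing over the $O(L)$ levels,
$$V_0\ge(1-O(1/L))\,W^p.\tag{12}$$

**Step 5: Conclusion.** Let $(u_i),(v_i)\in\mathcal C$ and put $\rho^p=\frac1n\sum_ir(u_i,v_i)^p$. Use (10) for $G_0$ and $E_j$ at $(u_i)$, and for $H_0$ and $E_j'$ at $(v_i)$. Together with (11), this gives
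$$V_0\le\frac1n\sum_i\Delta_0(u_i,v_i)+\widetilde O(W^{p-1}\varepsilon)\le2^{p-1}\rho^p+O\big(\varepsilon^p+JL^{-2p}W^p\big)+\widetilde O(W^{p-1}\varepsilon).$$
Since $\varepsilon\le W/\Lambda$, we can fix $\Lambda$ so that the error terms total at most $W^p/4$. By (12), $W^p/2\le2^{p-1}\rho^p$. Hence $w(r)<2W\le4\rho$.

A cost outside all the sets $\mathcal R_W$ has $w(r)<\Lambda\varepsilon$. So $w(r)\le4\rho+\Lambda\varepsilon$ for every $r\in\mathcal R$. For the cost assigned to $(g,g')$, (3) gives
$$\mathbb W_p(g_\sharp\lambda,g'_\sharp\lambda)\le3w(r)+\frac Cn,\qquad\rho\le\Big(\frac1n\sum_i|g(u_i)-g'(v_i)|^p\Big)^{1/p}+\frac Cn.$$
As $\varepsilon\ge1/n$, the proposition follows. ∎

### C.2 Proof of Theorem 5

(a) Take $\mathcal C$ from Proposition 7 and fix $g\in\mathcal G$. Realize the data as part of i.i.d. pairs $(X_i,U_i)$ with $U_i\sim\lambda$ and $\mathbb E|X_i-g(U_i)|^p=\mathbb W_p^p(P,g_\sharp\lambda)$. Let $B$ be the objective in (2) at $(g,(U_i))$. Jensen's inequality gives $\mathbb EB\le\mathbb W_p(P,g_\sharp\lambda)$.

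If $(U_i)\in\mathcal C$, the estimator has objective at most $B+1/n$. The triangle inequality and Proposition 7 then give
$$\mathbb W_p(\hat g_\sharp\lambda,g_\sharp\lambda)\le24B+\widetilde O(\varepsilon_n(K)).$$
The complementary event has probability at most $1/n$, and on it this distance is $O(R)$. Take expectations, add $\mathbb W_p(g_\sharp\lambda,P)$ and use (1).

(b) Let $a$ attain the maximum in (4). Put $\xi=\min\{1,x(a)\}\in[1/n,1]$ and $M=\lfloor K(a)^{1/d}\rfloor^d$. Then
$$a\le M^{-1/d},\qquad n\xi a^2\lesssim M^{1-2/d}.\tag{13}$$
For $\delta\le a$, the family in Lemma 10 has $2^M$ members and diameter at most $a$. It therefore has profile $K$, by Lemma 3(a).

In the Gaussian case, we use the cubes $[y,y+1/y]\times[0,1/y]^{d-1}$ with $y\ge1$. They satisfy the log-density condition with $b=1/y$. Their mass is continuous in $y$, equals a constant $\tau_0$ at $y=1$, and is at most $e^{-y^2/2}$. Hence every mass $\tau\in[\tau_0/n,\tau_0]$ is available with $b\gtrsim(\log n)^{-1/2}$.

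Let $c$ be a small constant. In each case below, (13) verifies the conditions of Lemma 10.

- If $\kappa=2$, take $b=1$ and $\delta=ca\xi^{1/2}$. The risk is $\gtrsim a\xi^{1/2}=\varepsilon_n(K)$.
- If $\kappa>2$ and the law is Gaussian, take $\tau=\tau_0\xi$ and $\delta=cab$. The risk is $\gtrsim ba\xi^{1/p}=b\,\varepsilon_n(K)$.
- If $\kappa>2$ and the law is uniform, take $b=\xi^{1/(d-2)}$, $\tau=b^d=\xi b^2$ and $\delta=ca$. Here we also need $a\le h$. This holds because $(aK(a)^{1/d})^{d-2}=na^dx(a)$ is at most both $1$ and $x(a)$. The risk is $\gtrsim a\xi^{d/((d-2)p)}=\varepsilon_n(K)$. ∎

### C.3 Proofs of Theorem 4 and Corollary 6

Note that $1/p_\star=\beta/(2\beta+d-2)$. For the profile in Lemma 3(b), $x(a)=a^{-p_\star}/n$. The function maximized in (4) equals $a$ up to $a=n^{-1/p_\star}\le a_\ast$, and is a multiple of a power of $a$ afterwards. Thus
$$\varepsilon_n(K)=\max\big\{n^{-1/p_\star},\ a_\ast x(a_\ast)^{1/\kappa}\big\},\tag{14}$$
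and the first term is the maximum whenever $\kappa\le p_\star$.

*Gaussian upper bound.* Theorem 5(a) with exponent $p_\star$ gives $\mathbb E\,\mathbb W_{p_\star}(P_{\hat g},P_g)\precsim n^{-1/p_\star}$. This covers all $p\le p_\star$. For $p>p_\star$, let $\lambda$ be a truncation satisfying (1) for this $p$. The laws $\hat g_\sharp\lambda$ and $g_\sharp\lambda$ lie in a ball of radius $O(R)$, so between them $\mathbb W_p^p\lesssim R^{p-p_\star}\mathbb W_{p_\star}^{p_\star}$. Jensen's inequality and (1) give $\mathbb E\,\mathbb W_p(P_{\hat g},P_g)\precsim n^{-1/p}$.

*Uniform upper bound.* The condition $\kappa\le p_\star$ is equivalent to $p\le\frac{2d}{d-2}+\frac d\beta$. If it fails, then $\kappa=(d-2)p/d$ and the second term in (14) equals $n^{-1/d-(\beta-1)/(\beta p)}$. Apply Theorem 5(a) with exponent $\max\{p,2\}$.

*Lower bounds.* Let $\delta=ch^\beta$ with $c$ small. For $j\le\ell+1$, the derivatives of order $j$ of the perturbation in $g_\theta$ are $O(ch^{\beta-j})$, so $g_\theta\in\mathcal H^\beta$. For either latent law, take $b=1$ and $h\asymp n^{-1/(2\beta+d-2)}$. Lemma 10 gives the bound $n^{-1/p_\star}$. For the Gaussian law, also take $\tau=\tau_0/n$, $M=1$ and $h=b\gtrsim(\log n)^{-1/2}$. Lemma 10 gives the bound $n^{-1/p}(\log n)^{-\beta/2}$. ∎

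## D Supporting Results

We use the notation of Appendix C.1. The first lemma is a standard Poincaré inequality. The second is a version, with logarithmic losses, of the entropy bound of Birman and Solomyak (1967).

**Lemma 11.** *Let $Q\subseteq\mathcal Z$ be an axis-parallel cube of side $h$, and let $\lambda_Q$ be $\lambda$ conditioned on $Q$. For Lipschitz $F$ and $1\le s<\infty$,*
$$\|F-\lambda_QF\|_{L^s(\lambda_Q)}\le2dh\,\|\nabla F\|_{L^s(\lambda_Q)}.$$

*Proof.* The measure $\lambda_Q$ is a product of unimodal densities on intervals of length $h$. Let $\varrho$ be one of them, with mode $y_0$. Since $\varrho\ge\varrho(y)$ between $y$ and $y_0$, Hölder's inequality gives
$$|f(y)-f(y_0)|^s\varrho(y)\le h^{s-1}\int|f'|^s\varrho.$$
Integrating in $y$ gives $\|f-f(y_0)\|\le h\|f'\|$ in $L^s(\varrho)$. Centering at the mean costs a factor of 2. Now average out the $d$ coordinates one at a time, using that each averaging is a contraction. ∎

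**Lemma 12.** *We have $\sup_{F\in\mathcal S}\|F\|_q\precsim1$, and $\log\mathcal N(\eta;\mathcal S,\|\cdot\|_q)\precsim\eta^{-d}$ for $n^{-2}\le\eta\le1$.*

*Proof.* In the Gaussian case, $q=p'$ and Lemma 11 gives $\|F\|_q\lesssim R$. It also shows that $F$ is within $\eta/4$ of its averages over a grid with $O((R/\eta)^d)$ cells. These step functions lie in a ball of radius $O(R)$ in a normed space of that dimension. The volume bound for covering numbers gives the claim.

In the uniform case, let $F_i$ be the average of $F$ over dyadic cubes of side $2^{-i}$, and put $B_i=F_i-F_{i-1}$. Lemma 11 gives $\|B_i\|_{p'}\lesssim2^{-i}$. The Lipschitz bound gives $|F-F_I|\le n^{-3}$ for some $I\lesssim L$. Since $B_i$ is constant on $2^{id}$ cells of equal mass,
$$\|B_i\|_q\le2^{id(1/p'-1/q)}\|B_i\|_{p'}\lesssim1,$$
which proves the first claim.

Let $n^{-3}\le\eta\le1$ and $M=\lceil\eta^{-d}\rceil$. Keep the $M$ cell values of $B_i$ that are largest in absolute value, or all of them if $2^{id}\le M$. If $2^{id}>M$, the discarded part is bounded pointwise by $(2^{id}/M)^{1/p'}\|B_i\|_{p'}$. Its $L^q$ norm is therefore at most
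$$(2^{id}/M)^{1/p'-1/q}\|B_i\|_{p'}\lesssim(2^{id}/M)^{1/d}\,2^{-i}\le\eta.$$
Recording $F_0$ and the retained positions and values to accuracy $n^{-3}$ gives $\exp(O(ML^2))$ outcomes. Each determines $F$ up to $O(L\eta)$ in $L^q$. Replace $\eta$ by $\eta/(CL)$. ∎

**Lemma 13.** *In the uniform case, let $1\le M\le n$ and let $\mathcal F\subseteq\mathcal S$ satisfy $\log|\mathcal F|\precsim M$. With probability at least $1-n^{-2}$,*
$$\max_{F\in\mathcal F}|(\lambda_n-\lambda)\bar F|\precsim M^{-1/d}(M/n)^{1-1/q}.$$

*Proof.* Choose $I$ with $2^{Id}\asymp M$. Apply Lemma 12 at the radii $2^{-i}$, $0\le i\le I$, and telescope. Since block averaging contracts $L^q$, each $\bar F$ is a sum of functions $f_0,\dots,f_{I+1}$ that are constant on blocks. Here $\|f_i\|_q\le\eta_i$ for deterministic $\eta_i\precsim2^{-i}$, and $f_i$ ranges over $\exp(\widetilde O(M_i))$ functions, where $M_i=2^{id}$.

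Each block has mass at least $1/n$. By Lemma 16, with probability at least $1-n^{-3}$, every block $Q$ has $\lambda_n(Q)\lesssim L\lambda(Q)$.

Split $f_i$ at the level $t=\eta_i(n/M_i)^{1/q}$. The function $|f_i|\mathbf 1\{|f_i|>t\}$ has $\lambda$-integral at most
$$\eta_i^qt^{1-q}=\eta_i(M_i/n)^{1-1/q}.$$
It is constant on blocks, so its $\lambda_n$-integral is at most $O(L)$ times this bound. The remaining part of $f_i$ is bounded by $t$ and has second moment at most $t^2M_i/n$. Lemma 16 and a union bound show that its deviation is $\precsim tM_i/n=\eta_i(M_i/n)^{1-1/q}$, for all $i$ and $f_i$, with probability at least $1-n^{-3}$.

Finally, $2^{-i}(2^{id}/n)^{1-1/q}$ is nondecreasing in $i$, because $1-1/q\ge1/d$. Summing over $i$ proves the claim. ∎

## E Supporting Results from the Literature

**Lemma 14** (Johnson and Lindenstrauss, 1984). *For any $N\ge2$ vectors in $\mathbb R^D$, there is a linear map $A$ into $\mathbb R^k$, $k=\lceil C\log N\rceil$, such that $|\xi|/3\le|A\xi|\le|\xi|$ for each of them. The constant $C$ is absolute.*

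**Lemma 15** (Kantorovich duality; Villani, 2009, Theorem 5.10). *Let $c$ be continuous on $\mathcal Z^2$. There are a coupling $\pi$ of $\lambda$ with itself minimizing $\int c\,d\pi$ and real functions $\Phi,\Psi$ such that*
$$\Phi(u)=\inf_v\{\Psi(v)+c(u,v)\},\qquad\Psi(v)=\sup_u\{\Phi(u)-c(u,v)\},$$
*and $\Phi(u)-\Psi(v)=c(u,v)$ holds $\pi$-almost everywhere.*

**Lemma 16** (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10). *If $|f|\le t$ and $\lambda f^2\le\sigma^2$, then an i.i.d. sample from $\lambda$ satisfies $|(\lambda_n-\lambda)f|\le\sigma\sqrt{2y/n}+2ty/n$ with probability at least $1-2e^{-y}$.*

**Lemma 17** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). *Suppose laws indexed by $\theta\in\{0,1\}^M$ are within total variation $1/2$ whenever their indices differ in one coordinate. Then every estimator of $\theta$ has, for some $\theta$, at least $M/4$ incorrect coordinates in expectation.*
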